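# A Short Convergence Proof for Empirical Relative Value Iteration

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Empirical relative value iteration (ERVI) solves average-cost Markov decision processes approximately by simulation. Gupta, Jain and Glynn derived its convergence in probability from a stochastic dominance theorem for iterated random operators. We give a self-contained proof from the triangle inequality and the variance of a sample mean. The key observation is that the projection step moves an iterate no farther than the sampling error does. The argument yields an expected error of order $n^{-1/2}$ with $n$ samples per iteration, and also works without projection. Two constants in the original projection need correction, as counterexamples show. We prove the corrected theorem for every MDP in the original class, and the uncorrected one under two conditions, neither of which can be dropped.**

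## I. Introduction

Relative value iteration is a standard method for Markov decision processes (MDPs) with the average-cost criterion [1]. Each step requires an expectation for every state-action pair. Following work on discounted problems [2], Gupta, Jain and Glynn [3] replaced these expectations by averages of $n$ fresh samples, and added a projection to keep the iterates bounded. Their main result [3, Theorem 2] asserts convergence in probability, in the span seminorm, as first the number of iterations and then $n$ tends to infinity.

The proof in [3] passes to a quotient space, applies the strong law of large numbers and Hoeffding's inequality, and then invokes a theorem of [2]. Most of the work lies in that theorem, which discretizes the error, dominates it by an auxiliary Markov chain, and analyzes the stationary law of the chain. The same authors later treated ERVI without projection, using a dominating chain on the natural numbers [4].

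In this paper, we bound the expected error directly. Recursions of the form "contraction plus error" are classical in approximate value iteration [5], [6]. Gupta and Haskell [7] combine such a recursion in expectation with Markov's inequality. Van der Werf, Rozada and Marques [8] use one for unbiased noise that grows with the iterate in Euclidean norm. We claim no novelty for this device.

What remains is to obtain the recursion in the presence of the projection. Contrary to [3, Lemma 4], the projection can increase span distances, as radial projections in normed spaces often do [9]. However, the exact Bellman operator preserves the ball onto which one projects. Only sampling error can push an iterate out of that ball, so projecting at most doubles this error. The resulting proof needs no auxiliary chain, invariant measure or exponential concentration inequality.

Read literally, [3, Theorem 2] is false for some MDPs. Section III explains the necessary corrections and states our results. Section IV contains the proofs, and Section V the counterexamples.

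## II. Average-cost MDPs

### A. Preliminaries

Let $\mathcal S$ be a finite state space, $\mathcal A(s)$ the finite nonempty set of actions allowed at $s$, and $\mathcal K$ the set of allowed state-action pairs. The cost is $c:\mathcal K\to\mathbb R$. From $x\in\mathcal K$ the system moves to the state $f(x,W)$, where $W$ is uniform on $[0,1]$. This state has law $p(\cdot|x)$. For $v:\mathcal S\to\mathbb R$, write $pv(x)=\sum_j p(j|x)v(j)$.

For a real function $u$ on a finite set, let $\operatorname{span}(u)=\max u-\min u$. This is a seminorm that vanishes exactly on constants.

*Assumption 1:* The coefficient
$$\alpha:=1-\min_{x,x'\in\mathcal K}\sum_{j\in\mathcal S}\min\{p(j|x),p(j|x')\}$$
is less than $1$.

This is part (ii) of Assumption 1 in [3]. We do not use part (i), the unichain condition.

### B. Relative Value Iteration

Relative value iteration alternates the subtraction of a constant with the Bellman operator
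$$Tv(s)=\min_{a\in\mathcal A(s)}\big(c(s,a)+pv(s,a)\big).$$
Its target is the optimal value function $v^\star$, characterized by the property that $Tv^\star-v^\star$ is constant.

This function exists and is unique up to a constant. Indeed, fix a state $s_0$. The span is a norm on $\{v:v(s_0)=0\}$, and $v\mapsto Tv-Tv(s_0)$ is a contraction there by Lemma 3 below. Put
$$H:=\operatorname{span}(v^\star),\qquad \kappa_0:=\frac{\operatorname{span}(c)}{1-\alpha}.$$

## III. Empirical Relative Value Iteration

Given independent uniform samples $W_1,\dots,W_n$, the empirical Bellman operator is
$$\hat T_nv(s)=\min_{a\in\mathcal A(s)}\Big(c(s,a)+\frac1n\sum_{i=1}^n v(f(s,a,W_i))\Big).$$

**Algorithm 1** (ERVI [3]). Fix any $\hat v_0\in\mathbb R^{\mathcal S}$ and a map $P:\mathbb R^{\mathcal S}\to\mathbb R^{\mathcal S}$. For $k=0,1,\dots$:

1) Draw $n$ fresh samples and set $\tilde v_{k+1}=\hat T_n\hat v_k$.
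2) Set $\hat v_{k+1}=P\tilde v_{k+1}$.

We suppress the dependence of the iterates on $n$. The conclusion of [3, Theorem 2] is
$$\lim_{n\to\infty}\limsup_{k\to\infty}\mathbb P\{\operatorname{span}(\hat v_k-v^\star)>\epsilon\}=0\quad\text{for every }\epsilon>0.\tag{1}$$

The map $P$ in [3] has the form
$$P_{\kappa,b}\,v=\begin{cases}v-\min v&\text{if }\operatorname{span}(v)\le\kappa,\\[2pt] b\,\dfrac{v-\min v}{\operatorname{span}(v)}&\text{otherwise.}\end{cases}$$
Both constants require comment.

- *The radius.* In [3], $\kappa=\|c\|_\infty/(1-\alpha)$. This is at least $\kappa_0$ when the costs have one sign. For costs of both signs it can be smaller than $H$, and then no function in the ball is close to $v^\star$. The radius $\kappa_0$ is valid for all costs.
- *The scale.* The text of [3] treats $P$ as a projection onto the ball $\{\operatorname{span}\le\kappa\}$. This corresponds to $b=\kappa$, the radial projection also used in [2]. The displayed formula in [3] has $b=1$.

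Our main result is the following.

*Theorem 1:* Let Assumption 1 hold, and suppose that either

(a) $P=P_{\kappa,\kappa}$ with $\kappa\ge\kappa_0$, or

(b) $\operatorname{span}(Pv-v^\star)\le\operatorname{span}(v-v^\star)$ for all $v$.

Then (1) holds for every $\hat v_0$. More precisely, let $\rho_n=\sqrt{|\mathcal K|/n}$. Whenever $\alpha+2\rho_n<1$,
$$\limsup_{k\to\infty}\mathbb E\operatorname{span}(\hat v_k-v^\star)\le\frac{2\rho_nH}{1-\alpha-2\rho_n}.\tag{2}$$

Case (a) is the corrected form of [3, Theorem 2], with no added restriction on the MDP.

Case (b) covers every map with the two properties that [3] attributes to $P$: it is nonexpansive in span, and it fixes $v^\star$ up to a constant. One such map is the span truncation of [10], at any level of at least $H$. Another is $Pv=v-\min v$, which gives the convergence without projection conjectured in [3] and treated in [4].

A short additional argument covers the formula exactly as printed. Let
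$$h:=\frac{2\kappa_0H}{\kappa_0+H}$$
be the harmonic mean of $\kappa_0$ and $H$, with $h=0$ if $\kappa_0=0$.

*Theorem 2:* Let Assumption 1 hold, and let $P=P_{\kappa,b}$ with $0\le b\le\kappa$ and $h<\kappa$. Then, for every $\hat v_0$, the left side of (2) is $O(n^{-1/2})$, and (1) holds.

For the printed constants, $b\le\kappa$ is the condition under which $P$ maps into the ball, as [3] requires. For costs of one sign, $h<\kappa$ is automatic unless $v^\star$ lies exactly on the boundary of the ball. This is because $h\le(\kappa_0+H)/2$ and, by (5) below, $H\le\kappa_0\le\kappa$.

In particular, the printed algorithm converges for every MDP satisfying Assumption 1 once a constant is added to the costs so that $\min c\ge1$. Such a shift does not change $v^\star$.

## IV. Convergence Analysis of ERVI

### A. Properties of the Bellman and Empirical Operators

For $F,G:\mathcal K\to\mathbb R$, each difference $\min_aF(s,a)-\min_aG(s,a)$ lies between $\min(F-G)$ and $\max(F-G)$. Hence
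$$\operatorname{span}\Big(\min_aF(\cdot,a)-\min_aG(\cdot,a)\Big)\le\operatorname{span}(F-G).\tag{3}$$

The first lemma is the standard span contraction argument [1, Section 6.6], with a parameter inserted.

*Lemma 3:* For all $v,w$ and $\lambda\in[0,1]$,
$$\operatorname{span}(Tv-\lambda Tw)\le(1-\lambda)\operatorname{span}(c)+\alpha\operatorname{span}(v-\lambda w).$$

*Proof:* Remove the common part $\min\{p(\cdot|x),p(\cdot|x')\}$ from two transition laws. What remains are two nonnegative measures of equal mass, and this mass is at most $\alpha$. Thus $pu(x)-pu(x')\le\alpha\operatorname{span}(u)$ for every $u$. Now apply (3) to $F=c+pv$ and $G=\lambda(c+pw)$, whose difference is $(1-\lambda)c+p(v-\lambda w)$. ∎

Theorem 1 uses only the cases $\lambda=1$ and $\lambda=0$, which give
$$\operatorname{span}(Tv-v^\star)\le\alpha\operatorname{span}(v-v^\star),\tag{4}$$
$$\operatorname{span}(Tv)\le(1-\alpha)\kappa_0+\alpha\operatorname{span}(v).\tag{5}$$
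Taking $v=v^\star$ in (5) shows that $H\le\kappa_0$.

*Lemma 4:* For every fixed $v$, we have $\mathbb E\operatorname{span}(\hat T_nv-Tv)\le\rho_n\operatorname{span}(v)$.

*Proof:* Let $Z(x)=\frac1n\sum_iv(f(x,W_i))-pv(x)$. This is a centered mean of $n$ independent variables with values in an interval of length $\operatorname{span}(v)$. Therefore $\mathbb E[Z(x)^2]\le\operatorname{span}(v)^2/(4n)$. By (3),
$$\operatorname{span}(\hat T_nv-Tv)\le2\max_{x\in\mathcal K}|Z(x)|\le2\Big(\sum_{x\in\mathcal K}Z(x)^2\Big)^{1/2}.\tag{6}$$
Take expectations and use Jensen's inequality. ∎

### B. Proof of Theorem 1

Denote the error, the sampling error and the displacement caused by $P$ by
$$e_k=\operatorname{span}(\hat v_k-v^\star),\quad \xi_k=\operatorname{span}(\tilde v_{k+1}-T\hat v_k),\quad d_k=\operatorname{span}(\hat v_{k+1}-\tilde v_{k+1}).$$
Each takes finitely many values, because $\hat T_n$ has finitely many realizations. By (4) and the triangle inequality,
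$$\operatorname{span}(\tilde v_{k+1}-v^\star)\le\alpha e_k+\xi_k.\tag{7}$$

In case (b), the right side of (7) also bounds $e_{k+1}$. In case (a), we must add $d_k$. For $k\ge1$ we have $\operatorname{span}(\hat v_k)\le\kappa$, so (5) gives $\operatorname{span}(T\hat v_k)\le\kappa$. Consequently
$$d_k=\big(\operatorname{span}(\tilde v_{k+1})-\kappa\big)^+\le\xi_k.$$
In both cases,
$$e_{k+1}\le\alpha e_k+2\xi_k\qquad(k\ge1).\tag{8}$$

The fresh samples are independent of $\hat v_k$, so Lemma 4 gives $\mathbb E\xi_k\le\rho_n\mathbb E\operatorname{span}(\hat v_k)\le\rho_n(\mathbb Ee_k+H)$. Hence
$$\mathbb Ee_{k+1}\le(\alpha+2\rho_n)\,\mathbb Ee_k+2\rho_nH.$$
Iterating gives (2). Since $\rho_n\to0$, Markov's inequality gives (1). ∎

The proof of the main theorem is now complete. The next two subsections are supplements.

### C. Proof of Theorem 2

When $b<\kappa$, a small sampling error can cause a large displacement. We bound the mean displacement using a smaller invariant ball, one that passes through the origin.

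Choose $\lambda\in[0,1]$ with $\lambda H=(1-\lambda)\kappa_0=h/2$, and set
$$N(v)=\big(\operatorname{span}(v-\lambda v^\star)-h/2\big)^+.$$
Lemma 3 with $w=v^\star$ gives $N(Tv)\le\alpha N(v)$. Since $0\le b\le\kappa$, the function $Pv$ equals $tv$ plus a constant, for some $t\in[0,1]$. As $N$ is convex and $N(0)=0$, it follows that $N(Pv)\le N(v)$. The triangle inequality now yields
$$N(\tilde v_{k+1})\le N(T\hat v_k)+\xi_k\le\alpha N(\tilde v_k)+\xi_k\qquad(k\ge1).$$
For $k\ge1$ we have $\operatorname{span}(\hat v_k)\le\kappa$, so $\mathbb E\xi_k\le\rho_n\kappa$ by Lemma 4. Thus $\limsup_k\mathbb EN(\tilde v_k)\le\rho_n\kappa/(1-\alpha)$.

If $d_k>0$, then $\operatorname{span}(\tilde v_{k+1})>\kappa$, and so
$$N(\tilde v_{k+1})\ge\operatorname{span}(\tilde v_{k+1})-h\ge(1-h/\kappa)\operatorname{span}(\tilde v_{k+1})\ge(1-h/\kappa)\,d_k.$$
Hence $\limsup_k\mathbb Ed_k=O(\rho_n)$. By (7), $e_{k+1}\le\alpha e_k+\xi_k+d_k$, so $\limsup_k\mathbb Ee_k=O(\rho_n)$. Markov's inequality gives (1). ∎

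### D. Sample Complexity

Inequality (8) also gives a sample size that is logarithmic in $|\mathcal K|$. Only here do we use Hoeffding's lemma [11]: a centered random variable $X$ with values in an interval of length $\ell$ satisfies $\mathbb Ee^{\theta X}\le e^{\theta^2\ell^2/8}$ for all real $\theta$.

*Theorem 5:* In case (a) of Theorem 1, with $\kappa>0$, for all $n\ge1$, $k\ge2$ and $\epsilon>0$,
$$\mathbb P\{e_k>\epsilon+2\kappa\alpha^{k-1}\}\le2|\mathcal K|\exp\Big(-\frac{n(1-\alpha)^2\epsilon^2}{8\kappa^2}\Big).$$

*Proof:* Iterating (8) from $e_1\le2\kappa$ gives
$$e_k\le2\kappa\alpha^{k-1}+\frac{2Y}{1-\alpha},\qquad Y=\sum_{j=1}^{k-1}(1-\alpha)\alpha^{k-1-j}\xi_j.$$
For $j\ge1$ and $\theta>0$, apply (6) and Hoeffding's lemma conditionally on $\hat v_j$ to get
$$\mathbb Ee^{\theta\xi_j}\le\sum_{x\in\mathcal K}\mathbb E\big[e^{2\theta Z(x)}+e^{-2\theta Z(x)}\big]\le2|\mathcal K|e^{\theta^2\kappa^2/(2n)}.$$
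Since $Y$ is a convex combination of the $\xi_j$ and $0$, the same bound holds for $\mathbb Ee^{\theta Y}$. Markov's inequality with $\theta=nt/\kappa^2$ gives $\mathbb P\{Y>t\}\le2|\mathcal K|e^{-nt^2/(2\kappa^2)}$. Take $t=(1-\alpha)\epsilon/2$. ∎

The sample size $N(\epsilon,\delta)$ of [3, Theorem 8] makes the right side at most $\delta$. The iteration count given there is replaced here by the explicit term $2\kappa\alpha^{k-1}$.

## V. Counterexamples

We now show that the qualifications in Section III are needed. Examples 1–4 use the printed constants $b=1$ and $\kappa=\|c\|_\infty/(1-\alpha)$. Each has a single action and satisfies both parts of Assumption 1 in [3].

For Examples 1–3, let $\mathcal S=\{0,1\}$. Set $f(s,w)=1-s$ if $w\le(1+\alpha)/2$, and $f(s,w)=s$ otherwise. The coefficient in Assumption 1 is then $\alpha$. Write $\Delta=c(1)-c(0)>0$ and $y=v(1)-v(0)$. The operator $\hat T_n$ acts by
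$$y\mapsto\Delta+\sigma y,$$
where $\sigma$ is the average of $n$ independent signs of mean $-\alpha$. Thus $H=\Delta/(1+\alpha)$, $\kappa_0=\Delta/(1-\alpha)$ and $h=\Delta$.

*Example 1 (the radius can be too small):* Take $\alpha=0$ and $c=(-1,1)$. Then $\kappa=b=1$, so the two readings of $P$ agree, while $H=2$. Every iterate with $k\ge1$ has span at most $1$, and hence $e_k\ge1$.

*Example 2 ($H<\kappa$ cannot replace $h<\kappa$):* Take $\alpha=2/5$, $c=(-6,6)$ and $\hat v_0=0$. Then $H=60/7$, $\kappa=10$ and $h=12$. If $|y|\le1$, then $\Delta+\sigma y\ge11>\kappa$, so $P$ resets $y$ to $1$. Thus $e_k=53/7$ for all $k\ge1$.

*Example 3 ($h=\kappa$ is not enough):* Take $\alpha=0$ and $c=(0,2)$, so that $H=h=\kappa=2$. If $e_k\le1/2$ and $\sigma>0$, then $2+\sigma y>2$. Then $P$ resets $y$ to $1$, and $e_{k+1}=1$. By symmetry and $\mathbb P\{\sigma=0\}\le1/2$, we have $\mathbb P\{\sigma>0\}\ge1/4$. So $q_k=\mathbb P\{e_k>1/2\}$ satisfies $q_{k+1}\ge(1-q_k)/4$. Hence $\limsup_kq_k\ge1/5$ for every $n$.

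*Example 4 ($b\le\kappa$ cannot be dropped):* On $\mathcal S=\mathbb Z/3\mathbb Z$, let $f(s,w)=s+1$ if $w\le1/2$, and $f(s,w)=s$ otherwise. Take $c\equiv1/10$. Then $\alpha=1/2$, $\kappa=1/5$ and $H=h=0$.

Here $\hat T_nv=c+Mv$ with $M=(1-q)I+qR$, where $R$ is the cyclic shift and $q\in[0,1]$ is random. Since $R^3=I$,
$$\big[(1-q)^2I-q(1-q)R+q^2R^2\big]M=\big[(1-q)^3+q^3\big]I.$$
The three coefficients on the left have absolute values summing to at most $1$, and the scalar on the right is at least $1/4$. Thus $\operatorname{span}(Mv)\ge\operatorname{span}(v)/4$. If $\operatorname{span}(\hat v_0)=1$, every step is therefore rescaled to span $1$, and $e_k=1$ for all $k$.

*Example 5 (the projection can expand distances):* Let $\kappa=b=1$, $u=(0,\tfrac32,\tfrac12,1)$ and $w=(0,1,0,1)$. Then $\operatorname{span}(u-w)=1/2$, whereas $Pu-Pw=(0,0,\tfrac13,-\tfrac13)$ has span $2/3$. So [3, Lemma 4] fails under either reading of $P$.

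## VI. Conclusion

Convergence of ERVI follows from one scalar inequality: each step multiplies the error by at most $\alpha$ and adds at most twice the sampling error. Taking expectations proves the corrected theorem of [3], with a rate, for both the projected and the unprojected algorithm. The same inequality yields a finite-sample bound, and a second recursion of the same kind handles the formula as originally printed.
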